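\documentclass[12pt,oneside]{amsart}
\usepackage{fullpage,amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\U{\mathcal{U}}
\def\K{\mathcal{K}}
\def\H{\mathcal{H}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\ind{\mathbf{1}}
\def\xt{\tilde{x}}
\def\yt{\tilde{y}}
\def\yb{\bar{y}}
\def\diam{\operatorname{diam}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Robust Optimization using Calibrated Forecasts]{Robust Optimization using Calibrated Forecasts for Nearly Minimal Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small a learned uncertainty set can be if the resulting robust policy is to remain feasible under an unknown distribution. Tulabandhula and Rudin proved a feasibility guarantee for the product of $m$ learned prediction intervals. We keep their guarantee, up to an arbitrarily small loss, with a set that is narrower in diversified directions by a factor $\min(\sqrt m,\sqrt n)$, up to logarithms, where $n$ is the sample size. The data need only be i.i.d., and the set is learned without knowledge of the objective or the constraint functions. The saving applies to any number of constraints that are concave in separate blocks of uncertain parameters. For affine constraints the set also competes in cost with every predictor in a class of finite pseudo-dimension. The factor is optimal up to logarithms. In the worst case, sets that cover the future labels save only a constant factor, and so do sets that must serve two constraints on the same parameters. The main tool is an exponential inequality for bets placed by an optimizer.
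\end{abstract}
\maketitle

\section{Introduction}

A decision maker must often commit to a policy before $m$ uncertain quantities are revealed, having seen only a feature vector for each of them. Robust optimization (RO) protects the policy against every outcome in an \emph{uncertainty set} $\U$, and past data can be used to learn this set. Does $\U$ have to contain the future outcome? If not, how small can it be when nothing is known about the distribution? How much data does a small set require?

Portfolio allocation shows what is at stake. With $m$ assets, a given risk matrix $\Sigma$ and a required return $c$, we solve
\[
\min_\pi\ \pi^T\Sigma\pi\quad\text{s.t.}\quad \pi^T\mathbf 1=1,\qquad u^T\pi\ge c\ \ \text{for all }u\in\U .
\]
Suppose a model fitted to $n$ past examples supplies an interval $I(\xt^j)$ of length one for the return of asset $j$. There are several ways to continue.

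\smallskip\noindent\textbullet\ Using the product of the intervals: This is the set in the main theorem of \citet{TR}. It needs only i.i.d.\ data. However, the return of the equally weighted portfolio ranges over an interval of length one as $u$ ranges over $\U$, however large $m$ and $n$ are. Diversification earns nothing.

\smallskip\noindent\textbullet\ Using another region that covers the returns: Conformal methods give sharper coverage statements and allow other shapes. We show that for some distributions every covering region still leaves a range of constant length for some portfolio with weights $\pm1/m$.

\smallskip\noindent\textbullet\ Using a model of the errors: If the conditional mean of each return were known, a classical ellipsoid would cut the range to $O(1/\sqrt m)$. Conditional means cannot be learned without assumptions.

\smallskip\noindent\textbullet\ Using calibrated forecasts, as we propose: We center an ellipsoid at forecasts whose errors average out above and below each threshold. This weak property can be achieved for every distribution. The range becomes $1/\sqrt m+1/\sqrt n$, up to logarithms.

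\smallskip
The last set will usually miss the future outcome, and some policies that are robust to it can fail badly. We prove that the \emph{optimal} robust policy is nevertheless safe. An optimizer responds to the forecasts in a monotone way, and this prevents it from lining up with the errors that calibration leaves behind.

We have three goals: (i) a robustness guarantee for the smaller set, (ii) a comparison of its cost with that of other learned sets, and (iii) matching limits on all designs. Section~\ref{sec:form} gives the construction, and Sections~\ref{sec:main}, \ref{sec:cost} and \ref{sec:lower} treat the three goals in turn. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\section{Background Literature}

The coverage bound of \citet{TR} has since been sharpened by calibration on held-out data \citep{HHL,JC}. This approach has been extended to features \citep{SLL,PRT,ZJQ} and to learned shapes \citep{CZZ}. These guarantees deduce feasibility from coverage, so Theorem~\ref{thm:lower}(2) limits how small the sets can be.

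It is well known that feasibility can be cheaper than coverage. \citet{BN} and \citet{BS} show this for independent perturbations that are symmetric about known values, and we borrow from the former the intersection of a box with an ellipsoid. \citet{BGK} learn non-covering sets from data without features. These results protect every robustly feasible policy. We will see that, conditionally on arbitrary features, such protection forces coverage. A different route is to calibrate against the failures of one given decision problem \citep{SWSP,TSLY}. Our set serves all problems in a large family at once, and its size is bounded in advance.

The closest work on the learning side is that of \citet{OKK} and \citet{RSBRW}. They show that threshold calibration is attainable at rate $n^{-1/2}$ and controls the expected loss of a decision about one label. Our forecaster adapts the algorithm of \citet{OKK}, which randomizes between adjacent forecasts as in \citet{Foster}, and uses the product weights of \citet{CMS}. Our cost comparison follows the two-step pattern of \citet{GHKRW}. \citet{NRRX} and \citet{CB} use calibration for combinatorial decisions, with tests built from the given decision rules and guarantees on average reward.

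What we add is the passage from one-dimensional threshold calibration to an exponential tail bound for a joint decision about $m$ labels (Lemmas~\ref{lem:bets} and~\ref{lem:core}). The volume argument behind it is a discrete relative of the change of variables for monotone shifts of Gaussian measure \citep{UZ}.

\section{Formulation}\label{sec:form}

Let $S$ and $S'$ be samples of $n$ feature--label pairs each, and let $(\xt^j,\yt^j)$, $j\le m$, be future pairs. All pairs are i.i.d.\ from an unknown distribution on $\mathcal X\times\R$. Let $I(x)=[l(x),r(x)]$ be an interval function fitted to $S$ by any method, with length $|I(x)|$ and miscoverage $\alpha=\P_{x,y}(y\notin I(x))$. We write $\yb$ for the point of $I(x)$ nearest to $y$. In statements about the future pairs, $\yt$ and $\yb$ denote the vectors of all $m$ labels and clipped labels. Thus $\yb=\yt$ with probability $(1-\alpha)^m$. All events are assumed measurable.

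We choose units so that, for an integer $\Lambda\ge2$,
\[
I(x)\subseteq[0,\Lambda]\quad\text{and}\quad |I(x)|\ge1\qquad\text{for all }x.
\]
This is a condition on the fitted function, and the labels may be unbounded. It can be enforced by clipping the intervals to the range of the labels in $S$ and lengthening those shorter than a $1/\Lambda$ fraction of that range. With probability $1-\delta$, clipping adds at most $2\ln(2/\delta)/n$ to $\alpha$. Only $\ln\Lambda$ enters our bounds.

\subsection{The decision problem}

Partition $\{1,\dots,m\}$ into blocks $B_0,B_1,\dots,B_k$, of which only $B_0$ may be empty. The objective $f$ and a system of constraints $F_0\in\K_0$ depend in an arbitrary way on the policy $\pi\in\Pi$ and on $u_{B_0}$. For $i\ge1$, constraint $i$ is violated when $u_{B_i}$ lies in an open convex set $W_i(\pi)$. An example is $g_i(\pi,u_{B_i})\le0$ with $g_i$ real valued and concave in $u_{B_i}$. Nothing is assumed about $\Pi$ or about the dependence on $\pi$. We write $F(\pi,u)\in\K$ when all constraints hold. For $\U=\prod_{i=0}^k\U_i$, the robust problem is
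\begin{equation}\label{eq:ro}
\min_{\pi\in\Pi}\ \sup_{u\in\U_0}f(\pi,u)\quad\text{s.t.}\quad F_0(\pi,u)\in\K_0\ \ \forall u\in\U_0,\qquad \U_i\cap W_i(\pi)=\emptyset\ \ \forall i\ge1 .
\end{equation}

The case $k=0$ is the general problem of \citet{TR}. The portfolio problem has $k=1$ and $B_0=\emptyset$. A linear or integer program with separately predicted coefficients has one block per row, after an uncertain objective is moved into a constraint.

The problem may depend on the distribution and on $S,S'$, but it sees the future features only through $\U$. Policies are ranked by their objective value in \eqref{eq:ro}, with ties broken by a fixed linear order on $\Pi$. The solution $\pi^*$ is the first feasible policy in this ranking, if there is one.

\subsection{Uncertainty set using calibrated forecasts}

Fix an integer $1\le q\le n$ and let
\[
I^q(x)=\big[\,l(x)-|I(x)|/q,\ r(x)+|I(x)|/q\,\big],\qquad T=\{0,1/n,2/n,\dots,\Lambda\}.
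\]
Let $\H$ be a class of predictors $h:\mathcal X\to T$ with which we wish to compete. We require the sets $\{x:h(x)>t\}$ to lie in a class of VC dimension at most $d$, fixed before sampling, where $d\ge1$. Rounding a class of pseudo-dimension $d$ gives an example. If no comparison is wanted, take $\H=\{0\}$ and $d=1$.

\smallskip\noindent\textbf{Step 1: Define the tests.}
Let $T(x)$ consist of the points of $T$ from the last one at or below $l(x)$ to the first one at or above $r(x)$. Let $w(x)$ be the power of two in $[\,2|I(x)|,4|I(x)|\,)$. For a forecast $p\in T(x)$, let $a,b$ be the least nonnegative multiples of $1/(4q)$ with $I(x)\subseteq[p-aw,p+bw]$. Since $p$ is within $1/n\le|I(x)|/q$ of $I(x)$, we have $a,b\le1$ and
\begin{equation}\label{eq:sandwich}
I(x)\subseteq[p-aw,\,p+bw]\subseteq I^q(x).
\end{equation}
Call $\tau(x,p)=(w,a,b)$ the \emph{type}. There are at most $K=(4q+1)^2\log_2(4\Lambda)$ types. The normalized residual is $\xi=(\yb-p)/w\in[-a,b]$.

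Let $\G$ consist of the functions $g(x,p)$ obtained by multiplying the indicator of one type by one of
\[
\ind[p\le t],\quad \ind[p>t],\quad \ind[h(x)\le t],\quad \ind[h(x)>t]\qquad(t\in T,\ h\in\H).
\]
Form a finite subfamily $\G_S$ by keeping only one pair $(h,t)$ for each pattern of $\ind[h(x)>t]$ on the features of $S$.

\smallskip\noindent\textbf{Step 2: Learn the forecaster.}
Give weight $\omega(g,\lambda)=1$ to each $g\in\G_S$ and $\lambda\in\{\pm2^{-1},\dots,\pm2^{-n}\}$. In round $i=1,\dots,n$, let
\[
s_i(x,p)=\frac{\sum_{g,\lambda}\omega(g,\lambda)\,\lambda\, g(x,p)}{\sum_{g,\lambda}\omega(g,\lambda)},
\]
and define a distribution $Q_i(x)$ on $T(x)$ by the first rule that applies:
\begin{enumerate}
\item[(a)] If $s_i(x,\cdot)\le0$ at the smallest point of $T(x)$, choose that point.
\item[(b)] If $s_i(x,\cdot)\ge0$ at the largest point of $T(x)$, choose that point.
\item[(c)] Otherwise take adjacent points with $s_i(x,p)>0\ge s_i(x,p+1/n)$, and mix them so that $s_i(x,\cdot)$ has mean zero.
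\end{enumerate}
Let $X_i(g)=\E_{p\sim Q_i(x)}[g(x,p)\xi]$, evaluated at the $i$th pair $(x,y)$ of $S'$. Multiply each weight $\omega(g,\lambda)$ by $1+\lambda X_i(g)$. Given a new $x$, the final forecaster draws $i$ uniformly from $\{1,\dots,n\}$ and then $p\sim Q_i(x)$.

\smallskip\noindent\textbf{Step 3: Build the set.}
Run the forecaster independently on each $\xt^j$, obtaining $p_j$ and the type $(w_j,a_j,b_j)$. Put $\U_0=\prod_{j\in B_0}I(\xt^j)$, and for $i\ge1$ put
\begin{equation}\label{eq:U}
\U_i=\Big\{u\in\R^{B_i}:\ -a_j\le\frac{u_j-p_j}{w_j}\le b_j\ \ \forall j\in B_i,\quad \sum_{j\in B_i}\Big(\frac{u_j-p_j}{w_j}\Big)^2\le\rho^2\Big\}.
\end{equation}
For $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C$, the radius is given by
\begin{equation}\label{eq:rho}
\rho^2=C\Big(L+dq^2L^3\,\frac mn\Big),\qquad L=\ln\frac{mn\Lambda}{\epsilon\delta}.
\end{equation}

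\section{Robustness guarantee using calibrated forecasts}\label{sec:main}

Theorem 4.1 of \citet{TR} concerns the box $\prod_jI(\xt^j)$, where $I$ is chosen from a class whose miscoverage indicators have Rademacher average $\mathcal R$. It states that with probability $1-\delta$ the robust solution is feasible with probability at least
\begin{equation}\label{eq:TR}
\big([1-\hat\alpha]_+\big)^m,\qquad \hat\alpha=\frac1n\sum_{(x,y)\in S}\ind[y\notin I(x)]+2\mathcal R+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
Its proof shows that $\alpha\le\hat\alpha$ and that the box covers $\yt$ with probability $(1-\alpha)^m$. We state our result in terms of $\alpha$ itself, so that $\hat\alpha$ or any conformal bound can be substituted.

\begin{theorem}\label{thm:main}
Let $\U$ be defined by \eqref{eq:U} and \eqref{eq:rho}. For every distribution, with probability at least $1-\delta$ over $S,S'$, the following hold for all $m$, all $\epsilon$ and all problems \eqref{eq:ro}.
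\begin{enumerate}
\item $\U\subseteq\prod_jI^q(\xt^j)$, and for every $i\ge1$ and $c\in\R^{B_i}$,
\[
\max_{u,u'\in\U_i}\ip{c}{u-u'}\le8\rho\Big(\sum_{j\in B_i}c_j^2\,|I(\xt^j)|^2\Big)^{1/2}.
\]
\item $\P\big(\pi^*\text{ exists and }F(\pi^*,\yb)\notin\K\big)\le\epsilon$. In particular, if $\pi^*$ always exists,
\[
\P\big(F(\pi^*,\yt)\in\K\big)\ge(1-\alpha)^m-\epsilon .
\]
\end{enumerate}
The probabilities in (2) are over the future pairs and the forecasts.
\end{theorem}

The width of the box in direction $c$ is $\sum_j|c_j||I(\xt^j)|$. Part (1) replaces this $\ell_1$ norm by $8\rho$ times an $\ell_2$ norm, and in no direction is our set wider than $1+2/q$ times the box. Once $n\ge dq^2L^2m$, the radius is $O(\sqrt L)$. For comparison, \eqref{eq:TR} can exceed $1/2$ only if $n$ is at least of order $m^2\ln(1/\delta)$.

If the labels lie in a known interval, we may take $I$ to be that interval. Then $\alpha=0$ and the guarantee is $1-\epsilon$ for all $m$ and $n$, with no $m$th power. The features then enter through $\H$, as the next section shows.

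\section{Cost guarantee using a class of prediction models}\label{sec:cost}

Suppose that constraints $1,\dots,k$ are affine: $g_i(\pi,u)=\ip{c_i(\pi)}{u_{B_i}}-c_i^0(\pi)\le0$. A \emph{competitor} consists of a predictor $h\in\H$ and nonempty sets $E_i\subseteq\R^{B_i}$. Its policy $\pi^h$ is the solution of \eqref{eq:ro} when $\U_i$ is replaced by $(h(\xt^j))_{j\in B_i}+E_i$ for each $i\ge1$. This includes plug-in decisions and residual sets of any fixed shape. The competitor may be chosen with knowledge of the distribution and the problem. Write $\|c\|_w^2=\sum_jc_j^2w_j^2$.

\begin{theorem}\label{thm:cost}
On the event of Theorem~\ref{thm:main}, the following holds for every such problem and every competitor. With probability at least $1-\epsilon$, if $\pi^h$ exists then
\[
\max_{u\in\U}g_i(\pi^h,u)\le g_i(\pi^h,\yb)+2\rho\|c_i(\pi^h)\|_w\qquad\text{for all }i\ge1.
\]
\end{theorem}

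Thus, if the competitor's policy turns out to satisfy its constraints with this much slack, it was feasible for our robust problem, and our optimal value is no larger than its cost.

For example, consider minimizing $\ip{\pi}{u}$ over a compact set, written with an epigraph variable and with ties broken lexicographically. Theorems~\ref{thm:main} and~\ref{thm:cost} give, with probability at least $(1-\alpha)^m-2\epsilon$,
\[
\ip{\pi^*}{\yt}\le\max_{u\in\U}\ip{\pi^*}{u}\le\max_{u\in\U}\ip{\pi^h}{u}\le\ip{\pi^h}{\yt}+2\rho\|\pi^h\|_w .
\]
For paths, matchings or any other feasible set in $\{0,1\}^m$, with labels in $[0,1]$ and $q=1$, the last term is at most of order $\sqrt m+m\sqrt{d/n}$, up to logarithms.

\section{Limits on the size of learned uncertainty sets}\label{sec:lower}

A \emph{design} is any rule, possibly randomized, that maps $n$ training pairs and the $m$ future features to a nonempty compact set $\U\subseteq\R^m$. It knows a fixed interval function $I$, but not the decision problem. Call it \emph{valid} for a family of problems if, for each of them and each distribution with $\alpha=0$, the overall probability that the robust solution exists and is infeasible for $\yt$ is at most $1/20$. We measure size by the $\ell_1$ diameter $\diam\U$, which is the largest width in a direction $c\in\{\pm1\}^m$.

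\begin{theorem}\label{thm:lower}
Let $n\ge1$ and let $m$ exceed a suitable absolute constant.
\begin{enumerate}
\item Let $I\equiv[0,1]$. If a design is valid for problems with one affine constraint, then for some distribution with $\alpha=0$, with probability at least $1/2$,
\[
\diam\U\ge(\sqrt m+m/\sqrt n)/8 .
\]
\item There is an $I$ with $|I|\equiv2$ and $\Lambda$ polynomial in $m,n$ for which the following holds. Suppose that a design either covers $\yt$ with probability at least $19/20$ whenever $\alpha=0$, or satisfies $\U\subseteq\prod_jI^1(\xt^j)$ and is valid for problems with two affine constraints on the same parameters. Then for some distribution with $\alpha=0$, with probability at least $1/2$,
\[
\diam\U\ge m/2 .
\]
\end{enumerate}
\end{theorem}

\subsection{Insights and Comparison of Main Results}

Take a single block $B_1$, intervals of constant length, and $d=q=1$. The box has diameter of order $m$. By Theorem~\ref{thm:main}, our set has diameter $O(\sqrt{mL}+mL^{3/2}/\sqrt n)$, which matches Theorem~\ref{thm:lower}(1) up to logarithms.

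Our bound also applies to the example in Theorem~\ref{thm:lower}(2), where every covering design has diameter of order $m$. No sharper coverage argument can therefore give Theorem~\ref{thm:main}. In that example the labels are functions of the features. A compact convex set that protects every robustly feasible affine constraint, conditionally on the features, must then contain $\yt$. So that route is closed as well, and the optimality of $\pi^*$ has to be used. Finally, part (2) shows that the requirement of separate blocks cannot simply be dropped.

\section{Proofs}\label{sec:proofs}

We begin with three lemmas that are shared by the proofs of Theorems~\ref{thm:main} and~\ref{thm:cost}. We will use the following Chernoff bound. If $V_j\in[0,1]$ are independent, then $\E e^{V_j}\le e^{2\E V_j}$, and so
\begin{equation}\label{eq:chernoff}
\P\Big(\sum_jV_j>2\sum_j\E V_j+\ln(1/\eta)\Big)\le\eta .
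\end{equation}

Let $G\subset\R$ be a grid of $N$ equally spaced points. A \emph{chain of normals} is a set $\A\subseteq G^m$ with a linear order $\prec$ and a map $\nu:\A\to\R^m$ such that
\begin{equation}\label{eq:chain}
\ip{\nu(z)}{z'-z}\ge0\qquad\text{whenever }z\prec z' .
\end{equation}
This is the only property of optimizers that we need. It is preserved if we pass to a subset of $\A$ or multiply each $\nu(z)$ by its own positive number.

The first lemma bounds a product of bets. Each bet may depend on all $m$ coordinates, including its own, so the product need not come from a martingale.

\begin{lemma}\label{lem:bets}
Let $(Z_j,\zeta_j)$, $j\le m$, be independent pairs with $Z_j\in G$, $|\zeta_j|\le1$, $\E\zeta_j=0$ and $\E[\zeta_j\ind[Z_j\le t]]\le0$ for all $t$. Let $(\A,\prec,\nu)$ be a chain of normals. Let $\theta(z)$ be the Euclidean projection of $\nu(z)$ onto a fixed product of closed subintervals of $[-\frac12,\frac12]$. Then for $\eta\in(0,1)$,
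\[
\P\Big(Z\in\A\ \text{ and }\ \prod_j\big(1+\theta_j(Z)\zeta_j\big)\ge\frac{36m^3N^2}{\eta^2}\Big)\le\eta .
\]
\end{lemma}

\begin{proof}
We bound the expected product by the total volume of a family of boxes in the unit cube, and then show that these boxes overlap little.

\emph{The boxes.} We may take $G=\{0,\dots,N-1\}$. Call $z$ \emph{common} if $\P(Z_j=z_j)\ge\eta/(2mN)$ for every $j$. Then $Z$ is common with probability at least $1-\eta/2$. For $|\theta|\le\frac12$ define
\[
H_j(t,\theta)=\E\big[(1+\theta\zeta_j)\ind[Z_j\le t]\big].
\]
This function is nondecreasing in $t$, with values from $0$ to $1$. It is affine in $\theta$ with slope in $[-1,0]$. Put $\mu=\eta/(16m^2N)$, and for common $z\in\A$ let
\[
J(z)=\prod_j\big[\,H_j(z_j-1,\theta_j(z))+\mu,\ \ H_j(z_j,\theta_j(z))-\mu\,\big]\subseteq[0,1]^m .
\]
Before trimming by $\mu$, side $j$ has length $\E[(1+\theta_j(z)\zeta_j)\ind[Z_j=z_j]]\ge\eta/(4mN)=4m\mu$. Trimming keeps at least a fraction $1-1/(2m)$ of each side. By independence,
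\begin{equation}\label{eq:vol}
\operatorname{vol}J(z)\ge\tfrac12\,\E\Big[\ind[Z=z]\prod_j\big(1+\theta_j(z)\zeta_j\big)\Big].
\end{equation}

\emph{Their overlap.} Fix $o\in[0,1]^m$, and let $\A_o$ be the set of common $z\in\A$ with $o\in J(z)$. If $z,z'\in\A_o$ and $z_j<z'_j$, then
\[
H_j(z_j,\theta_j(z'))\le H_j(z'_j-1,\theta_j(z'))\le o_j-\mu\le H_j(z_j,\theta_j(z))-2\mu .
\]
Since the slope in $\theta$ lies in $[-1,0]$, we obtain
\begin{equation}\label{eq:mono}
z,z'\in\A_o,\quad z_j<z'_j\quad\Longrightarrow\quad\theta_j(z')\ge\theta_j(z)+2\mu .
\end{equation}

Define a piecewise linear function $\Phi_j$ as follows. Between consecutive values $t<t'$ taken by coordinate $j$ on $\A_o$, give it slope $\mu+\max\{\theta_j(z):z\in\A_o,\ z_j=t\}$. For $z\in\A_o$, \eqref{eq:mono} shows that this slope is at least $\theta_j(z)+\mu$ if $z_j\le t$, and at most $\theta_j(z)-\mu$ if $z_j\ge t'$. In particular it lies in $[-\frac12,\frac12]$. Hence $\Phi(z)=\sum_j\Phi_j(z_j)$ varies by at most $mN/2$ on $\A_o$, and
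\begin{equation}\label{eq:pot}
\Phi(z')-\Phi(z)\ge\ip{\theta(z)}{z'-z}+\mu\|z'-z\|_1\qquad(z,z'\in\A_o).
\end{equation}

Next, $(\theta_j(z)-\nu_j(z))(z'_j-z_j)\ge0$ for all $z,z'\in\A_o$ and all $j$. Indeed, if $\nu_j(z)>\theta_j(z)$, then $\theta_j(z)$ is the upper end of the $j$th projection interval, and \eqref{eq:mono} forces $z'_j\le z_j$. The case $\nu_j(z)<\theta_j(z)$ is symmetric. For $z\prec z'$ in $\A_o$ we therefore have
\[
\ip{\theta(z)}{z'-z}\ge\ip{\nu(z)}{z'-z}\ge0,
\]
and \eqref{eq:pot} gives $\Phi(z')\ge\Phi(z)+\mu$. Consequently $|\A_o|\le1+mN/(2\mu)\le9m^3N^2/\eta$.

\emph{Conclusion.} Integrating over $o$ gives $\sum_z\operatorname{vol}J(z)\le9m^3N^2/\eta$. By \eqref{eq:vol},
\[
\E\Big[\ind[Z\in\A,\ Z\text{ common}]\prod_j\big(1+\theta_j(Z)\zeta_j\big)\Big]\le18m^3N^2/\eta .
\]
Markov's inequality bounds the probability in the lemma, restricted to common $Z$, by $\eta/2$. The other values of $Z$ contribute at most $\eta/2$.
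\end{proof}

The second lemma allows approximate calibration. For $\kappa\in(0,1]$ put $\chi(\kappa)=\kappa\ln(e/\kappa)\in(0,1]$.

\begin{lemma}\label{lem:core}
Let $R=\prod_j[-a_j,b_j]$ with $a_j,b_j\in[0,1]$. Let $(Z_j,\xi_j)$, $j\le m$, be independent pairs with $Z_j\in G$ and $\xi\in R$. Suppose there are $\kappa_j\in(0,1]$ with
\[
|\E[\xi_j\ind_A]|\le\sqrt{\kappa_j\P(A)}
\]
for every event $A$ of the form $\{Z_j\le t\}$ or $\{Z_j>t\}$. Let $\eta\in(0,1)$ and $D=\{v\in R:\|v\|_2\le\rho\}$, where
\begin{equation}\label{eq:need}
\rho^2\ge144\sum_j\chi(\kappa_j)+256\ln(36m^3N^2/\eta^2).
\end{equation}
Then every chain of normals satisfies
\[
\P\Big(Z\in\A\ \text{ and }\ \ip{\nu(Z)}{\xi}>\max_{v\in D}\ip{\nu(Z)}{v}\Big)\le2\eta .
\]
\end{lemma}

\begin{proof}
\emph{Correcting the residuals.} Let $V_j$ be the randomized rank of $Z_j$, drawn independently for each $j$. Thus $V_j$ is uniform on $(0,1)$, and $\{Z_j\le t\}=\{V_j\le\P(Z_j\le t)\}$ almost surely. Put $\psi_j(s)=\min(1,\sqrt{\kappa_j/s})$ and
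\[
e_j=\begin{cases}-\psi_j(V_j)-2[\E\xi_j]_+&\text{if }V_j\le1/2,\\ \psi_j(1-V_j)+2[-\E\xi_j]_+&\text{if }V_j>1/2.\end{cases}
\]
Then $\E e_j=-\E\xi_j$. Since $|\E\xi_j|\le\sqrt{\kappa_j}\le\psi_j$ on $(0,1)$, we also have $|e_j|\le3$ and $\E e_j^2\le18\int_0^1\psi_j^2=18\chi(\kappa_j)$. Applying \eqref{eq:chernoff} to $e_j^2/9$ shows that with probability at least $1-\eta$,
\begin{equation}\label{eq:esmall}
\|e\|_2^2\le36\sum_j\chi(\kappa_j)+9\ln(1/\eta)\le\rho^2/4 .
\end{equation}

We check that $\zeta_j=(\xi_j+e_j)/4$ satisfies the hypotheses of Lemma~\ref{lem:bets}. It has mean zero and $|\zeta_j|\le1$. Let $s=\P(Z_j\le t)$. If $s\le1/2$, then because $\psi_j$ is nonincreasing,
\[
\E[e_j\ind[Z_j\le t]]\le-\int_0^s\psi_j\le-\min(s,\sqrt{\kappa_js})\le-\big|\E[\xi_j\ind[Z_j\le t]]\big| .
\]
If $s>1/2$, the same argument gives $\E[\zeta_j\ind[Z_j>t]]\ge0$. In both cases $\E[\zeta_j\ind[Z_j\le t]]\le0$.

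\emph{Choosing the bets.} The projection of $t\nu(z)$ onto $R$ is continuous in $t\ge0$, vanishes at $t=0$, and maximizes $\ip{\nu(z)}{\cdot}$ over $R$ for large $t$. If its norm never exceeds $\rho$, the maxima over $D$ and over $R$ agree. Since $\xi\in R$, the event in the lemma then cannot occur at $Z=z$, and we delete $z$ from $\A$. For each remaining $z$, rescale $\nu(z)$ so that its projection $v(z)$ onto $R$ has norm $\rho$.

Suppose the event in the lemma occurs, and write $\nu=\nu(Z)$ and $v=v(Z)\in D$. The projection property gives $\ip{\nu-v}{\xi-v}\le0$, so
\[
\ip{v}{\xi-v}\ge\ip{\nu}{\xi-v}>0 .
\]
Thus $\ip{v}{\xi}>\rho^2$. If \eqref{eq:esmall} also holds, then $\ip{v}{\zeta}\ge\rho^2/8$. Let $\theta=v/16$, which is the projection of $\nu/16$ onto $R/16$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,
\[
\sum_j\ln(1+\theta_j\zeta_j)\ge\frac{\rho^2}{128}-\frac{\rho^2}{256}\ge\ln\frac{36m^3N^2}{\eta^2}.
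\]
By Lemma~\ref{lem:bets} this has probability at most $\eta$. Adding the probability that \eqref{eq:esmall} fails completes the proof.
\end{proof}

The third lemma says that Step 2 provides the required calibration.

\begin{lemma}\label{lem:cal}
There is an absolute constant $C_1\ge2$ such that, with $\kappa=C_1d\ln(nΛ/\delta)/n$, with probability at least $1-\delta$ over $S,S'$,
\[
|\E[g\xi]|\le\sqrt{\kappa\,\E g}\qquad\text{for all }g\in\G .
\]
The expectations are over a new pair $(x,y)$ and its final forecast $p$.
\end{lemma}

\begin{proof}
Condition on $S$. By Sauer's lemma, the number $M$ of weights is at most $4nK(n\Lambda+1+(n+1)^d)$. In round $i$ the total weight is multiplied by $1+\E_{p\sim Q_i(x)}[s_i(x,p)\xi]$. In cases (a) and (b), $s_i\xi\le0$. In case (c), $s_i$ has mean zero, $|s_i|\le1$, and the two values of $\xi$ differ by at most $1/n$. So the factor is always at most $1+1/n$, and every final weight satisfies
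\[
\prod_i(1+\lambda X_i(g))\le eM .
\]

Let $\E_i$ denote expectation over a new pair and $p\sim Q_i(x)$, given the first $i-1$ pairs of $S'$. We have $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le\frac12$, and $X_i(g)^2\le\E_{p\sim Q_i(x)}g(x,p)$. Hence each factor of
\[
\prod_{i=1}^n\frac{\exp\big(\lambda\E_i[g\xi]-2\lambda^2\E_ig\big)}{1+\lambda X_i(g)}
\]
has conditional mean at most one. By Markov's inequality and a union bound, all $M$ such products are at most $2M/\delta$ with probability at least $1-\delta/2$. The final forecaster averages over $i$, so with $\ell=\ln(2eM^2/\delta)$,
\[
|\E[g\xi]|\le2\lambda\E g+\frac{\ell}{n\lambda}\qquad\big(g\in\G_S,\ \lambda\in\{2^{-1},\dots,2^{-n}\}\big).
\]

We now use the $\varepsilon$-net theorem \citep{BEHW}. For a class of sets of VC dimension $O(d)$, it states that with probability at least $1-\delta/2$, every member that misses $n$ i.i.d.\ points has probability at most $\beta=O((d\ln(2n)+\ln(2/\delta))/n)$. Apply it to the symmetric differences of the threshold sets of $\H$ and to the features of $S$. Each $g\in\G$ then differs from some member of $\G_S$ with probability at most $\beta$. Since $2\lambda+1\le1/\lambda$,
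\[
|\E[g\xi]|\le2\lambda\E g+\kappa_0/\lambda\quad\text{for all }g\in\G,\qquad\text{where }\kappa_0=\ell/n+\beta\ge1/n .
\]
If $\E g\le4\kappa_0$, then $|\E[g\xi]|\le\E g\le2\sqrt{\kappa_0\E g}$. Otherwise $\lambda_0=\sqrt{\kappa_0/\E g}$ lies in $[n^{-1/2},\frac12)$, and an allowed $\lambda\in[\lambda_0,2\lambda_0)$ gives $|\E[g\xi]|\le5\sqrt{\kappa_0\E g}$. Finally $25\kappa_0\le\kappa$ for large $C_1$, because $q\le n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Part (1) follows from \eqref{eq:sandwich}, the Cauchy--Schwarz inequality and $w_j\le4|I(\xt^j)|$. For part (2), fix $S,S'$ for which Lemma~\ref{lem:cal} holds, and put $\eta=\epsilon/(3m)$.

\emph{Conditioning on the types.} Let $P_\tau$ be the probability of type $\tau$, and let $\tau_j$ be the type of coordinate $j$. Given all the types, the triples $(\xt^j,\yt^j,p_j)$ remain independent. Put $Z_j=p_j/w_j$ and $\xi_j=(\yb^j-p_j)/w_j$. Dividing the bound of Lemma~\ref{lem:cal} by $P_{\tau_j}$, and using $|\xi_j|\le1$, shows that the calibration hypothesis of Lemma~\ref{lem:core} holds conditionally with
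\[
\kappa_j=\min(1,\kappa/P_{\tau_j})\ge1/n .
\]
The $w_j$ are powers of two in $[2,4\Lambda)$, so all $Z_j$ lie in one grid of $N=3n\Lambda^2$ points.

Before conditioning, the variables $\chi(\kappa_j)\in[0,1]$ are independent, with mean at most $\ln(en)\sum_\tau P_\tau\cdot\kappa/P_\tau\le K\kappa\ln(en)$. By \eqref{eq:chernoff}, with probability at least $1-\eta$ the types satisfy
\[
\sum_j\chi(\kappa_j)\le2mK\kappa\ln(en)+\ln(1/\eta)=O\big(dq^2L^3m/n+L\big).
\]
Fix such types. If $C$ is large enough, \eqref{eq:rho} implies \eqref{eq:need} for every block.

\emph{The optimizer defines a chain of normals.} Fix $i\ge1$, and condition also on all triples outside $B_i$. This fixes the ranking of the policies and all robust constraints except the $i$th. Divide each coordinate $j\in B_i$ by $w_j$. Then $\U_i$ becomes $Z+D$, with $D$ as in Lemma~\ref{lem:core}, and $\yb_{B_i}$ becomes $Z+\xi$. The set $W_i(\pi)$ becomes an open convex set $W(\pi)$. At $Z=z$, a policy satisfies the $i$th robust constraint exactly when $z$ is outside the open convex set
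\[
O(\pi)=W(\pi)-D=\{u-v:u\in W(\pi),\ v\in D\}.
\]

Let $\A$ be the set of possible values $z$ of $Z$ at which the solution $\pi(z)$ exists and $W(\pi(z))\ne\emptyset$. No violation can occur at other values. Let $\Delta(z)$ be the Euclidean distance from $z$ to $O(\pi(z))$. Order $\A$ by the rank of $\pi(z)$, then by decreasing $\Delta(z)$, and then arbitrarily.

Let $O_z$ be the sum of $O(\pi(z))$ and the closed ball of radius $\Delta(z)$. It is open and convex, and it does not contain $z$. For $\Delta(z)=0$ this is robust feasibility. For $\Delta(z)>0$ it holds because every point of $O_z$ is at distance less than $\Delta(z)$ from the open set $O(\pi(z))$. By separation there is a vector $\nu(z)$ with
\begin{equation}\label{eq:sep}
\ip{\nu(z)}{o-z}>0\qquad\text{for all }o\in O_z .
\end{equation}
Suppose $z\prec z'$. If $\pi(z)\ne\pi(z')$, then $\pi(z)$ is ranked earlier and was not chosen at $z'$. It must violate the $i$th robust constraint there, so $z'\in O(\pi(z))\subseteq O_z$. If $\pi(z)=\pi(z')$, then $\Delta(z')\le\Delta(z)$, so $z'$ is in the closure of $O_z$. In both cases \eqref{eq:sep} gives \eqref{eq:chain}.

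\emph{Feasibility.} If $\pi^*$ violates constraint $i$ at $\yb$, then $Z\in\A$ and $Z+\xi\in W(\pi(Z))$. Hence $Z+\xi-v\in O_Z$ for every $v\in D$. By \eqref{eq:sep} and the compactness of $D$,
\[
\ip{\nu(Z)}{\xi}>\max_{v\in D}\ip{\nu(Z)}{v}.
\]
Lemma~\ref{lem:core} bounds the probability of this by $2\eta$. The constraints on $B_0$ hold because $\yb_{B_0}\in\U_0$. The total failure probability is at most $\eta+2k\eta\le\epsilon$. The last assertion follows because $\yb=\yt$ with probability $(1-\alpha)^m$. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

Fix $i\ge1$, and condition on the types and on the triples outside $B_i$ as above. This time put $Z_j=h(\xt^j)/w_j$. The tests in $\G$ that involve $h$ show that the pairs $(Z_j,-\xi_j)$ satisfy the hypotheses of Lemma~\ref{lem:core}, with the same grid, the same $\kappa_j$, and $R=[-1,1]^{B_i}$.

Let $\A$ be the set of values $z$ at which the competitor's solution $\pi(z)$ exists, and let $\nu(z)$ have coordinates $w_j\,c_i(\pi(z))_j$. At $Z=z'$, the competitor's $i$th robust constraint for the policy $\pi(z)$ reads
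\[
\ip{\nu(z)}{z'}\le c_i^0(\pi(z))-\sup_{e\in E_i}\ip{c_i(\pi(z))}{e}.
\]
It holds at $z'=z$, and it fails if $\pi(z')$ is ranked after $\pi(z)$. Ordering $\A$ by the rank of $\pi(z)$, then by increasing $\ip{\nu(z)}{z}$, and then arbitrarily, therefore gives a chain of normals. By Lemma~\ref{lem:core}, except with probability $2\eta$, whenever $\pi^h$ exists we have
\[
g_i(\pi^h,p)-g_i(\pi^h,\yb)=\ip{\nu(Z)}{-\xi}\le\rho\|\nu(Z)\|_2=\rho\|c_i(\pi^h)\|_w .
\]
By \eqref{eq:U}, $\max_{u\in\U}g_i(\pi^h,u)\le g_i(\pi^h,p)+\rho\|c_i(\pi^h)\|_w$. Adding the two inequalities and taking the same union bound as before proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (1).} We use Le Cam's two-point method. Let the features be constant. Under $\P_\pm$, let the labels be Bernoulli with mean $\frac12\pm\gamma$, where $\gamma=1/(16\sqrt n)$. The Kullback--Leibler divergence for one label is at most $4\gamma^2/(\frac14-\gamma^2)\le17\gamma^2$. By Pinsker's inequality, the two laws of the training sample are within $1/5$ in total variation.

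Let $t^+$ and $t^-$ be the maximum and minimum of $\sum_ju_j$ over $\U$. They are the robust solutions of the problems ``minimize $t$ subject to $\sum_ju_j\le t$'' and ``maximize $t$ subject to $\sum_ju_j\ge t$''. Put $A=m\gamma+\sqrt m/8$. By the Berry--Esseen theorem, $\P_+(\sum_j\yt^j\ge m/2+A)\ge1/3$ for large $m$, uniformly in $n$. Since $t^+$ is independent of $\yt$, validity gives $\P_+(t^+<m/2+A)\le3/20$. Symmetrically, $\P_-(t^->m/2-A)\le3/20$. Therefore, under $\P_+$, with probability at least $1-\frac3{20}-\frac3{20}-\frac15=\frac12$,
\[
\diam\U\ge t^+-t^-\ge2A\ge(\sqrt m+m/\sqrt n)/8 .
\]

\emph{Part (2).} Let $x$ be uniform on $\{1,\dots,N\}$, where now $N=20m(n+m)$. Put $s=16mN$ and $I(x)=[sx-1,sx+1]$. For $\sigma\in\{\pm1\}^N$, let $y=sx+\sigma_x$. Then $\alpha=0$, and we can take $\Lambda=sN+1$.

A covering design can be intersected with $\prod_jI(\xt^j)$, using the center of this box if the intersection is empty. This neither reduces coverage nor increases the diameter, and the resulting design is valid for every problem. So it suffices to treat the second kind of design, for which $\|u-s\xt\|_\infty\le3$ on $\U$.

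Consider policies $(z,t)\in\{1,\dots,N\}^m\times[-3m,3m]$ with cost $-\|z\|_2^2+t/(7m)$ and the two constraints
\[
\ip{z}{u}\ge s\big(\|z\|_2^2-\tfrac14\big),\qquad\sum_j\sigma_{z_j}(u_j-sz_j)\le t .
\]
On $\U$ we have $|\ip{z}{u-s\xt}|\le3mN<s/4$, so $z=\xt$ satisfies the first constraint robustly. Any other $z$ with $\|z\|_2\ge\|\xt\|_2$ violates it, because
\[
\ip{z}{\xt}=\tfrac12\big(\|z\|_2^2+\|\xt\|_2^2-\|z-\xt\|_2^2\big)\le\|z\|_2^2-\tfrac12 .
\]
Any policy with $\|z\|_2<\|\xt\|_2$ costs more than every policy with $z=\xt$. Writing $\tilde\sigma=(\sigma_{\xt^j})_j$, the unique robust solution is thus $z=\xt$ and $t^*=\max_{u\in\U}\ip{\tilde\sigma}{u-s\xt}$. It is feasible for $\yt$ only if $t^*\ge m$. By validity, $t^*\ge m$ with probability at least $19/20$, for every $\sigma$.

Now draw $\sigma$ uniformly. With probability at least $1-m(n+m)/N=19/20$, the future features are distinct and absent from the training sample. Given this, $\tilde\sigma$ is uniform on $\{\pm1\}^m$ and independent of $(\U,\xt)$. Let $u^0$ be the lexicographically first point of $\U$. By Chebyshev's inequality, $\ip{\tilde\sigma}{u^0-s\xt}>m/2$ has conditional probability at most $36/m$. Since
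\[
t^*\le\ip{\tilde\sigma}{u^0-s\xt}+\diam\U,
\]
we get $\diam\U\ge m/2$ with probability at least $9/10-36/m\ge1/2$. The same bound then holds for some fixed $\sigma$. \qed

\section{Conclusion}\label{sec:concl}

For constraints that are concave in separate blocks of parameters, a product of learned prediction intervals can be replaced by a much narrower set with essentially the same robustness guarantee, assuming only i.i.d.\ data. The dependence of its size on $m$ and $n$ is optimal up to logarithms, and no covering set attains it for all distributions. We have not optimized the constants, the logarithms or the dependence on $d$ and $q$, and we do not claim that Step 2 is computationally efficient for a general class $\H$. The guarantee concerns the exact optimizer under a fixed tie-breaking rule. It would be useful to know which approximate solvers inherit it.

\end{document}
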